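\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\np}[1]{\|#1\|_{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{P}}

\title{\bf Gradient-based filtering from a single inequality:\\
A short proof of stability and error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How much analysis is needed to show that a gradient-based filter is
stable and accurate? Donker van Heel, Lange, van Os and van Dijk gave conditions
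under which misspecified score-driven filters, implicit or explicit, are
exponentially stable and track the pseudo-true parameter with bounded mean squared
error. Their proof analyzes the update four times, once for each filter and each
conclusion. We obtain all four results, with the same constants, from one pathwise
inequality. Its proof uses the scalar mean-value theorem, polarization and the
Cauchy--Schwarz inequality. It needs no Jacobian of the update, no matrix square
root and no averaged Hessian. The argument also removes an integrability hypothesis
and improves the error bound for the explicit filter. In a scalar setting, the
error recursions it produces are attained at every time step.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Exponential stability; Mean-value theorem;
Misspecification; Score-driven filter; Tracking error.

\section{Introduction}\label{sec:intro}

Score-driven (SD) filters follow a time-varying parameter by taking one gradient
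step on the log density of each new observation \citep{creal2013,harvey2013}. The
step is explicit if the gradient is computed before the move, and implicit if it
is computed at the destination \citep{lange2026}. In either case, one would like
the filter to forget its starting value and to stay near its target, even when
the density is wrong.

\citet{dlod}, henceforth DLOD, establish both properties in any dimension and
without assuming concavity. Their two main theorems give exponential stability for
every data sequence and bounds on the mean squared error (MSE) along the whole
path. We restate them as Theorems~\ref{thm:stab} and~\ref{thm:mse} and prove both
in full.

Our proof rests on one inequality. If $u$ and $w$ are the errors before and after
an update, and $z$ is a perturbation of that update, then
\begin{equation}\label{eq:key}
  \np{w}\;\le\;\np{\gamma u+hz}+r\np{u},
\end{equation}
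where $\np{\cdot}$ is a weighted Euclidean norm and $\gamma,h,r$ are
\emph{deterministic scalars}. Taking $z=0$ gives stability. Taking $z$ to be the
scaled score at the pseudo-true parameter gives the MSE bound. In that case $u$
and $z$ are orthogonal in mean square, so the first term on the right is evaluated
by Pythagoras' theorem. Multiplication by a random Hessian would destroy this
orthogonality, which is why we remove the Hessian before taking any expectation.

Section~\ref{sec:lit} compares this argument with earlier ones.
Section~\ref{sec:filters} defines the filters, Sections~\ref{sec:stab}
and~\ref{sec:mse} state the theorems, and Section~\ref{sec:conc} concludes.
Appendix~\ref{app:proofs} contains the complete proof.
Appendix~\ref{app:further} records two by-products, which the proof does not use.

\subsection{Contribution relative to existing work}\label{sec:lit}

Three bodies of work are relevant: (i) proofs for SD filters, (ii) contraction
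estimates in optimization, and (iii) error bounds for stochastic gradient methods.

First, the only proof we know of the two theorems in full generality is that of
DLOD (App.~A.1--A.5). It begins with an eigenvalue lemma for matrices
$B^{-1/2}AB^{-1/2}$. It then differentiates each update, one of them implicitly,
and bounds the two Jacobians to obtain stability. The MSE bounds require two
further computations, in quadratic forms weighted by averaged Hessians. Our
Lemma~\ref{lem:key} replaces all of these steps. From DLOD we keep the
decomposition of the prediction error and the idea of pairing with the updated
error before using the mean-value theorem. We apply that theorem to the score,
whereas they apply it to the update map. \citet[Lem.~1]{lange2026} treat concave
log densities, and \citet[Prop.~E.1]{hansen2026} bound the implicit update through
its Jacobian.

Second, the case $z=0$ of~\eqref{eq:key} is essentially classical; see
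\citet{rockafellar1976} for the implicit step and \citet[Ch.~1]{polyak1987} for
the explicit step. Describing an interval of slopes by its center and radius, as
we do for the explicit step, is standard in control theory \citep{zames1966}; see
\citet{lessard2016} for sector conditions in optimization. The classical
contraction factors suffice for Theorem~\ref{thm:stab}. Combining them with the
triangle inequality does not give Theorem~\ref{thm:mse}, however, as
Remark~\ref{rem:why} explains.

Third, for a static strongly convex problem, \citet[Thm.~1]{khaled2023} and
\citet[Thm.~2]{richtarik2024} analyze the implicit step by shifting the optimum by
its stochastic gradient. The implicit half of our MSE argument is their argument
in the present setting. For the explicit step, \citet{hu2021} derive nonlinear
error recursions from semidefinite programs, and \citet{cortild2025} obtain the
optimal contraction rate through a Lyapunov analysis guided by performance
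estimation. Handling drift by the triangle inequality in $L^2$ is also familiar
\citep[e.g.,][Thm.~4]{demidovich2026}.

Our contribution is the form~\eqref{eq:key}. By carrying the perturbation through
the contraction argument, it proves both theorems for both filters with little
more work than the contraction estimates alone.

\section{Implicit and explicit score-driven filters}\label{sec:filters}

\subsection{Problem setting}

Let $\mathcal F_{t-1}$ be the information available before the observation $y_t$
arrives. Given $\mathcal F_{t-1}$ and a true state $\vartheta_t$, the observation
has density or mass function $p^0(\cdot\mid\vartheta_t)$. The filter uses a
possibly different density $p(\cdot\mid\theta)$, with $\theta$ in a non-empty
convex set $\Theta\subseteq\R^k$. Both densities may depend on
$\mathcal F_{t-1}$. We write $\ell=\log p$, and all derivatives are taken in
$\theta$.

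\subsection{Filtering algorithm}

Fix a symmetric positive-definite penalty matrix $P$, with extreme eigenvalues
$\lmin$ and $\lmax$. Its inverse is the learning rate, and
$g_t(\theta):=P^{-1}\nabla\ell(y_t\mid\theta)$ is the scaled score. Starting from
a given $\theta_{0|0}\in\Theta$, the implicit (ISD) and explicit (ESD) filters
iterate
\begin{align}
  \text{ISD update:}\qquad
    \theta_{t|t}&=\theta_{t|t-1}+g_t(\theta_{t|t}),\label{eq:isd}\\
  \text{ESD update:}\qquad
    \theta_{t|t}&=\theta_{t|t-1}+g_t(\theta_{t|t-1}),\label{eq:esd}\\
  \text{prediction:}\qquad
    \theta_{t|t-1}&=(I-\Phi)\omega+\Phi\,\theta_{t-1|t-1}.\label{eq:pred}
\end{align}
As in DLOD, $\omega\in\R^k$ and $\Phi\in\R^{k\times k}$ are such that predictions
remain in $\Theta$, and $\Theta=\R^k$ for the ESD filter.

We write $\ip{u}{v}:=u^\top Pv$. The associated vector and operator norms are both
denoted by $\np{\cdot}$, and their Euclidean counterparts by $\|\cdot\|$.

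\section{Stability of score-driven filters}\label{sec:stab}

The first theorem concerns two copies of a filter that receive the same data.

\begin{definition}[Exponential stability]
A filter is exponentially stable with weight $P$ and coefficient $\tau<1$ if any
two of its paths driven by the same data satisfy
\[
  \np{\theta_{t|t}-\tilde\theta_{t|t}}^2
  \le\tau^t\,\np{\theta_{0|0}-\tilde\theta_{0|0}}^2,\qquad t\ge0,
\]
whatever the data and the two starting points.
\end{definition}

\begin{assumption}[Regularity conditions]\label{ass:reg}
Write $\alpha^{\pm}:=\max\{0,\pm\alpha\}$.
\begin{enumerate}
\item[a.] The function $\ell(y\mid\cdot)$ is twice differentiable, and
$\alpha I\preceq-\nabla^2\ell(y\mid\theta)\preceq\beta I$ for all $y$ and all
$\theta\in\Theta$, where $\alpha\in\R$, $\beta\in(0,\infty]$ and
$\alpha\le\beta$.
\item[b.] For the ISD filter, $\lmin>\alpha^-$.
\item[c.] For the ISD filter, equation~\eqref{eq:isd} has a solution in $\Theta$
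at every step.
\end{enumerate}
\end{assumption}

DLOD assume that $\ell(y_t\mid\theta)-\frac12\np{\theta-\theta_{t|t-1}}^2$ has an
interior maximizer. This implies part~(c), since \eqref{eq:isd} is the first-order
condition. The curvature bounds enter through
\begin{equation}\label{eq:mM}
  m:=\frac{\alpha^+}{\lmax}-\frac{\alpha^-}{\lmin},\qquad
  M:=\frac{\beta}{\lmin}.
\end{equation}

\begin{theorem}[Exponential stability; DLOD, Thm.~1]\label{thm:stab}
Under Assumption~\ref{ass:reg}, put $\tau:=\kappa^2\np{\Phi}^2$, where
\begin{alignat*}{2}
  \text{ISD:}\qquad\kappa&:=\frac1{1+m}
    &&=1-\frac{\alpha^+}{\lmax+\alpha^+}+\frac{\alpha^-}{\lmin-\alpha^-},\\
  \text{ESD:}\qquad\kappa&:=\max\{1-m,\,M-1\}
    &&=1-\min\{m,\,2-M\}.
\end{alignat*}
If $\tau<1$, then the filter is exponentially stable with weight $P$ and
coefficient $\tau$.
\end{theorem}

The expressions on the right are those used by DLOD. For the ESD filter we read
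$\tau=\infty$ when $\beta=\infty$, while the ISD filter allows $\beta=\infty$. The
proof is in Appendix~\ref{app:stab}.

\section{(Non-)asymptotic MSE bounds for score-driven filters}\label{sec:mse}

The second theorem compares the filter with a moving target.

\begin{definition}[Pseudo-true parameter]
The pseudo-true parameter $\theta_t^\star$ is the maximizer over $\Theta$, assumed
to exist and be unique, of
$\theta\mapsto\E[\ell(y_t\mid\theta)\mid\mathcal F_{t-1},\vartheta_t]$.
\end{definition}

Accuracy is measured by $\MSE_{t|t}:=\E\np{\theta_{t|t}-\theta_t^\star}^2$ and
$\MSE_{t|t-1}:=\E\np{\theta_{t|t-1}-\theta_t^\star}^2$.

\begin{assumption}[Moment conditions]\label{ass:mom}
We have $\MSE_{1|0}<\infty$, and there are finite $q,\sigma\ge0$ such that, for
all $t\ge1$:
\begin{enumerate}
\item[a.] $\E\|\theta_{t+1}^\star-\theta_t^\star\|^2\le q^2$.
\item[b.] $\E[\nabla\ell(y_t\mid\theta_t^\star)\mid\mathcal F_{t-1},\vartheta_t]=0$
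and $\E\|\nabla\ell(y_t\mid\theta_t^\star)\|^2\le\sigma^2$.
\item[c.] Either $s_\omega^2:=\sup_t\E\|\theta_t^\star-\omega\|^2$ is finite, or
$\Phi=I$, in which case $\|I-\Phi\|s_\omega$ is read as zero.
\end{enumerate}
\end{assumption}

\begin{remark}[Two conventions]
DLOD display part~(a) with a covariance, but their proof uses the uncentered
moment stated here. They also take $\MSE_{1|0}<\infty$ for granted. Neither
convention can be dropped. Consider the ISD filter with $k=P=\Phi=1$ and correctly
postulated observations $y_t\sim\mathrm N(\theta_t^\star,1)$, so that $\tau=1/4$
and $\theta_{t|t}=(\theta_{t-1|t-1}+y_t)/2$. If $\theta_t^\star=t^2$, the
increments have zero variance, yet the bias diverges. If $\theta_t^\star$ is
constant in time with infinite variance, every $\MSE_{t|t}$ is infinite.
\end{remark}

The aim is a pair of one-step bounds, valid for all $t\ge1$:
\begin{equation}\label{eq:onestep}
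  \MSE_{t|t}\le a\,\MSE_{t|t-1}+b,\qquad
  \MSE_{t+1|t}\le c\,\MSE_{t|t}+d.
\end{equation}
When $ac\ne1$, induction turns these into the finite-sample bound
\begin{equation}\label{eq:finite}
  \MSE_{t|t}\le a^tc^{t-1}\MSE_{1|0}
   +\frac{1-(ac)^t}{1-ac}\,b+\frac{1-(ac)^{t-1}}{1-ac}\,ad.
\end{equation}
When $ac<1$, letting $t\to\infty$ and using~\eqref{eq:onestep} once more gives
\begin{equation}\label{eq:asym}
  \limsup_{t\to\infty}\MSE_{t|t}\le\frac{b+ad}{1-ac},\qquad
  \limsup_{t\to\infty}\MSE_{t+1|t}\le\frac{bc+d}{1-ac}.
\end{equation}

\begin{theorem}[MSE bounds; DLOD, Thm.~2]\label{thm:mse}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:mom} hold and that $\tau<1$.
For all $\epsilon,\chi>0$, the bounds~\eqref{eq:onestep} hold with the finite
constants in Table~\ref{tab:const}. For sufficiently small $\epsilon$ and $\chi$
we have $ac<1$, and hence \eqref{eq:finite} and~\eqref{eq:asym}.
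\end{theorem}

\begin{table}[ht]
\centering
\caption{Constants in Theorem~\ref{thm:mse}, with $\kappa$ as in
Theorem~\ref{thm:stab} and $L:=\max\{\alpha^-,\beta\}$.}\label{tab:const}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Contraction rate & Additive constant\\
\midrule
ISD update & $a=\kappa^2$ & $b=\kappa^2\sigma^2/\lmin$\\[2pt]
ESD update & $a=\kappa^2+\chi^2(L/\lmin)^2$
           & $b=(1+\chi^{-2})\,\sigma^2/\lmin$\\[2pt]
Prediction & $c=(1+\epsilon^2)\np{\Phi}^2$
           & $d=(1+\epsilon^{-2})\,\lmax\,(\|I-\Phi\|s_\omega+q)^2$\\
\bottomrule
\end{tabular}
\end{table}

These are the constants of DLOD. The proof in Appendix~\ref{app:mse} gives
slightly more. It does not need their hypothesis that the Hessian is Riemann
integrable. It also allows $L/\lmin$ to be replaced by $(M-m)/2$, which is never
larger and is at most half as large when $\alpha\ge0$.

\subsection{Special case: Known observation density and linear state dynamics}

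DLOD also give a version with no free parameter in the prediction step.

\begin{assumption}[Known state-space model]\label{ass:ssm}
We have $p=p^0$ and
$\vartheta_{t+1}=(I-\Phi)\omega+\Phi\vartheta_t+\xi_{t+1}$, with the same $\omega$
and $\Phi$ as in the filter. The innovation $\xi_{t+1}$ is independent of
$(\mathcal F_t,\vartheta_t)$, has mean zero, and satisfies
$\E\|\xi_{t+1}\|^2=\sigma_\xi^2<\infty$.
\end{assumption}

\begin{proposition}[DLOD, Prop.~1]\label{prop:ssm}
If Assumption~\ref{ass:ssm} replaces parts (a) and (c) of
Assumption~\ref{ass:mom}, then Theorem~\ref{thm:mse} holds with $c=\np{\Phi}^2$
and $d=\lmax\sigma_\xi^2$.
\end{proposition}

\section{Conclusion}\label{sec:conc}

Stability and tracking both compare a filter with a second path. Another run of
the filter satisfies the update equation exactly, while the pseudo-true parameter
satisfies it up to a mean-zero perturbation. Inequality~\eqref{eq:key} covers both
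comparisons, for both filters, and so yields all the constants in the two theorems
of DLOD.

\begin{thebibliography}{99}

\bibitem[Cortild et~al.(2025)]{cortild2025}
Cortild, D., L. Ketels, J. Peypouquet, and G. Garrigos (2025). Bias-optimal bounds
for stochastic gradient descent. arXiv:2505.17965, version of November 2026.

\bibitem[Creal et~al.(2013)]{creal2013}
Creal, D., S.~J. Koopman, and A. Lucas (2013). Generalized autoregressive score
models with applications. \emph{Journal of Applied Econometrics} 28, 777--795.

\bibitem[Demidovich and Richt\'arik(2026)]{demidovich2026}
Demidovich, Y. and P. Richt\'arik (2026). Drift, computation, and prediction:
Toward an optimization foundation for continual learning. arXiv:2612.43520.

\bibitem[Donker van Heel et~al.(2025)]{dlod}
Donker van Heel, S., R.-J. Lange, B. van Os, and D. van Dijk (2025).
Gradient-based filtering under misspecification: Stability and error bounds.
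arXiv:2502.05021, version of May 2026.

\bibitem[Hansen and Tong(2026)]{hansen2026}
Hansen, P.~R. and C. Tong (2026). Tweedie's formula and score-driven updating.
arXiv:2605.15902.

\bibitem[Harvey(2013)]{harvey2013}
Harvey, A.~C. (2013). \emph{Dynamic Models for Volatility and Heavy Tails}.
Cambridge University Press.

\bibitem[Hu et~al.(2021)]{hu2021}
Hu, B., P. Seiler, and L. Lessard (2021). Analysis of biased stochastic gradient
descent using sequential semidefinite programs. \emph{Mathematical Programming}
187, 383--408.

\bibitem[Khaled and Jin(2023)]{khaled2023}
Khaled, A. and C. Jin (2023). Faster federated optimization under second-order
similarity. \emph{International Conference on Learning Representations}.

\bibitem[Lange et~al.(2026)]{lange2026}
Lange, R.-J., B. van Os, and D. van Dijk (2026). Implicit score-driven filters for
time-varying parameter models. arXiv:2512.02744, version of April 2026.

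\bibitem[Lessard et~al.(2016)]{lessard2016}
Lessard, L., B. Recht, and A. Packard (2016). Analysis and design of optimization
algorithms via integral quadratic constraints. \emph{SIAM Journal on
Optimization} 26, 57--95.

\bibitem[Polyak(1987)]{polyak1987}
Polyak, B.~T. (1987). \emph{Introduction to Optimization}. Optimization Software.

\bibitem[Richt\'arik et~al.(2024)]{richtarik2024}
Richt\'arik, P., A. Sadiev, and Y. Demidovich (2024). A unified theory of
stochastic proximal point methods without smoothness. arXiv:2405.15941.

\bibitem[Rockafellar(1976)]{rockafellar1976}
Rockafellar, R.~T. (1976). Monotone operators and the proximal point algorithm.
\emph{SIAM Journal on Control and Optimization} 14, 877--898.

\bibitem[Zames(1966)]{zames1966}
Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback
systems, Part~I. \emph{IEEE Transactions on Automatic Control} 11, 228--238.

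\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs of main results}\label{app:proofs}

\subsection{Preliminaries}

Since $\np{v}^2/\lmax\le\|v\|^2\le\np{v}^2/\lmin$, every negative Hessian
$A=-\nabla^2\ell(y\mid\theta)$ satisfies
\begin{equation}\label{eq:curv}
  m\np{v}^2\;\le\;v^\top Av\;\le\;M\np{v}^2,\qquad v\in\R^k.
\end{equation}
For the ISD filter, $1+m>0$ by Assumption~\ref{ass:reg}(b). For the ESD filter, we
take $\beta<\infty$ throughout, as $\tau<1$ requires. Define
\begin{equation}\label{eq:ghr}
  (\gamma,h,r):=
  \begin{cases}
    \bigl(\frac1{1+m},\ \frac1{1+m},\ 0\bigr)&\text{for the ISD filter},\\[4pt]
    \bigl(1-\frac{M+m}2,\ 1,\ \frac{M-m}2\bigr)&\text{for the ESD filter}.
  \end{cases}
\end{equation}
In both cases $r\ge0$ and $|\gamma|+r=\max\{r+\gamma,\,r-\gamma\}=\kappa$.

\subsection{Lemma~\ref{lem:key}}

\begin{lemma}[Perturbed update]\label{lem:key}
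Under Assumption~\ref{ass:reg}, let $\theta,\theta'\in\Theta$ and $u,w,z\in\R^k$
satisfy
\begin{equation}\label{eq:pert}
  w=u+z+g_t(\theta)-g_t(\theta'),
\end{equation}
where $\theta-\theta'=w$ in the ISD case and $\theta-\theta'=u$ in the ESD case.
Then
\[
  \np{w}\le\np{\gamma u+hz}+r\np{u}.
\]
\end{lemma}

\begin{proof}
Take the $P$-inner product of~\eqref{eq:pert} with $w$, and apply the mean-value
theorem to the real function
$s\mapsto w^\top\nabla\ell(y_t\mid\theta'+s(\theta-\theta'))$ on $[0,1]$. For the
negative Hessian $A$ at some point of the segment, this gives
\begin{equation}\label{eq:mvt}
  \np{w}^2=\ip{w}{u+z}-w^\top A(\theta-\theta').
\end{equation}
By Cauchy--Schwarz, it suffices to deduce that
\begin{equation}\label{eq:goal}
  \np{w}^2\le\ip{w}{\gamma u+hz}+r\np{w}\np{u}.
\end{equation}

\textbf{ISD update.} Insert $w^\top Aw\ge m\np{w}^2$ in~\eqref{eq:mvt} to get
$(1+m)\np{w}^2\le\ip{w}{u+z}$. This is~\eqref{eq:goal}.

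\textbf{ESD update.} For vectors $e,f$ of unit $P$-norm, the symmetry of $A$
and~\eqref{eq:curv} give
\begin{align*}
  4e^\top Af&=(e+f)^\top A(e+f)-(e-f)^\top A(e-f)\\
  &\ge m\,(2+2\ip{e}{f})-M\,(2-2\ip{e}{f})
   \;=\;4(1-\gamma)\ip{e}{f}-4r.
\end{align*}
By scaling, $w^\top Au\ge(1-\gamma)\ip{w}{u}-r\np{w}\np{u}$. Inserting this
in~\eqref{eq:mvt} gives~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

\begin{proof}
Subtracting the updates of the two paths gives~\eqref{eq:pert} with $z=0$,
$w=\theta_{t|t}-\tilde\theta_{t|t}$ and
$u=\theta_{t|t-1}-\tilde\theta_{t|t-1}$. By Lemma~\ref{lem:key}
and~\eqref{eq:pred},
\[
  \np{\theta_{t|t}-\tilde\theta_{t|t}}\le(|\gamma|+r)\np{u}
  \le\kappa\np{\Phi}\,\np{\theta_{t-1|t-1}-\tilde\theta_{t-1|t-1}}.
\]
Square and iterate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}\label{app:mse}

\begin{proof}
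Put $u_t:=\theta_{t|t-1}-\theta_t^\star$, $w_t:=\theta_{t|t}-\theta_t^\star$ and
$z_t:=g_t(\theta_t^\star)$, and write
\[
  U_t^2:=\MSE_{t|t-1},\quad W_t^2:=\MSE_{t|t},\quad
  \nu:=\frac{\sigma}{\sqrt{\lmin}},\quad
  \delta:=\sqrt{\lmax}\,(\|I-\Phi\|s_\omega+q),
\]
with $U_t,W_t\ge0$. Suppose that $U_t<\infty$, as is true for $t=1$.

\textbf{Update step.} Subtracting $\theta_t^\star$ from~\eqref{eq:isd}
or~\eqref{eq:esd} gives~\eqref{eq:pert} for $(u_t,w_t,z_t)$, with
$\theta'=\theta_t^\star$ and $\theta$ the point at which the filter evaluates its
score. Since $u_t$ is determined by $(\mathcal F_{t-1},\vartheta_t)$,
Assumption~\ref{ass:mom}(b) yields $\E\ip{u_t}{z_t}=0$. It also yields
$\E\np{z_t}^2\le\nu^2$. Lemma~\ref{lem:key} and the triangle inequality in $L^2$
therefore give
\begin{equation}\label{eq:W}
  W_t\le\sqrt{\gamma^2U_t^2+h^2\nu^2}+rU_t.
\end{equation}

\textbf{Prediction step.} By~\eqref{eq:pred},
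$u_{t+1}=\Phi w_t-(I-\Phi)(\theta_t^\star-\omega)
-(\theta_{t+1}^\star-\theta_t^\star)$. The same triangle inequality and
Assumption~\ref{ass:mom}(a,c) give
\begin{equation}\label{eq:U}
  U_{t+1}\le\np{\Phi}W_t+\delta.
\end{equation}
In particular $U_{t+1}<\infty$, so \eqref{eq:W} and~\eqref{eq:U} hold for all $t$.

\textbf{Constants.} Square~\eqref{eq:W}, and bound the root in the cross term by
$|\gamma|U_t+h\nu$:
\begin{equation}\label{eq:sq}
  W_t^2\le\kappa^2U_t^2+h^2\nu^2+2rh\,U_t\nu.
\end{equation}
For the ISD filter, $r=0$ and $h=\kappa$, which gives the first row of
Table~\ref{tab:const}. For the ESD filter, $h=1$, and the second row follows from
\[
  2rU_t\nu\le\chi^2r^2U_t^2+\chi^{-2}\nu^2,\qquad
  r\le\frac{\beta+\alpha^-}{2\lmin}\le\frac{L}{\lmin}.
\]
The third row follows from~\eqref{eq:U} and
$(x+y)^2\le(1+\epsilon^2)x^2+(1+\epsilon^{-2})y^2$. Finally, $ac\to\tau<1$ as
$\epsilon,\chi\to0$.
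\end{proof}

\begin{remark}[Why $z$ is kept inside the norm]\label{rem:why}
For the ESD filter, the classical contraction and the triangle inequality give
only $W_t\le\kappa U_t+\nu$. This replaces $r$ by $\kappa$ in the cross term
of~\eqref{eq:sq}. As the learning rate shrinks, $\kappa\to1$ while $L/\lmin\to0$,
so that estimate is too weak for Table~\ref{tab:const}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:ssm}}

\begin{proof}
Only the prediction step changes. Now $\theta_t^\star=\vartheta_t$, so
$u_{t+1}=\Phi w_t-\xi_{t+1}$. The two terms are orthogonal in $L^2$ by
Assumption~\ref{ass:ssm}. Hence
$U_{t+1}^2\le\np{\Phi}^2W_t^2+\lmax\sigma_\xi^2$.
\end{proof}

\section{Further theoretical results}\label{app:further}

\subsection{ESD update bound without Young's parameter}

Unless $m+M=2$, the parameter $\chi$ can be removed. For a static strongly convex
problem with a scalar learning rate, the resulting rate $\kappa^2$ is due to
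\citet[Thm.~5.1]{cortild2025}, who also show that the exception is unavoidable.

\begin{corollary}
For the ESD filter with $\gamma\ne0$, Theorem~\ref{thm:mse} holds with
$a=\kappa^2$ and $b=\kappa\sigma^2/(|\gamma|\lmin)$.
\end{corollary}

\begin{proof}
Square~\eqref{eq:W} and use
$2U_t\sqrt{\gamma^2U_t^2+\nu^2}\le|\gamma|U_t^2+(\gamma^2U_t^2+\nu^2)/|\gamma|$.
The result is $W_t^2\le\kappa^2U_t^2+(1+r/|\gamma|)\nu^2$.
\end{proof}

\subsection{The error recursions can be tight}

\begin{proposition}
Let $k=1$, $\Theta=\R$, $\Phi=1$ and $P=1/\eta>0$. Fix $0<\alpha\le\beta<\infty$,
$\sigma>0$, $q\ge0$ and a deterministic initial error $u_1$. For each filter there
is a model satisfying Assumptions~\ref{ass:reg} and~\ref{ass:mom} in which
\eqref{eq:W} and~\eqref{eq:U} are equalities for all $t$.
\end{proposition}

\begin{proof}
\textbf{Postulated density.} Let $y_t=(x_t,A_t)\in\R\times\{\alpha,\beta\}$.
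Postulate that $A_t$ is uniform and that $x_t\sim\mathrm N(\theta,1/A_t)$ given
$A_t$. Then $g_t(\theta)=\eta A_t(x_t-\theta)$, and Assumption~\ref{ass:reg} holds
with $m=\eta\alpha$ and $M=\eta\beta$.

\textbf{True process.} Start from $\theta_1^\star=\theta_{1|0}-u_1$. Given the
past, put $R_t:=(\gamma^2u_t^2+h^2\eta^2\sigma^2)^{1/2}$ and draw a sign
$S_t\in\{-1,1\}$ with mean $\gamma u_t/R_t$. Set $A_t=\beta$ if the filter is
explicit and $S_tu_t<0$, and $A_t=\alpha$ otherwise. Define
\[
  z_t:=\frac{R_tS_t-\gamma u_t}{h},\qquad
  x_t:=\theta_t^\star+\frac{z_t}{\eta A_t},\qquad
  \theta_{t+1}^\star:=\theta_t^\star-qS_t.
\]
Then $g_t(\theta_t^\star)=z_t$ has conditional mean zero and conditional variance
$\eta^2\sigma^2$. The expected log density is a strictly concave quadratic that is
stationary at $\theta_t^\star$. Hence $\theta_t^\star$ is the pseudo-true
parameter, and Assumption~\ref{ass:mom} holds.

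\textbf{Equality.} The ISD update gives $w_t=(u_t+z_t)/(1+m)$. The ESD update
gives $w_t=(1-\eta A_t)u_t+z_t$, where $1-\eta\alpha=\gamma+r$ and
$1-\eta\beta=\gamma-r$. In both cases
\[
  w_t=S_t\,(R_t+r|u_t|),\qquad u_{t+1}=w_t+qS_t.
\]
By induction, $|u_t|$ and $|w_t|$ are deterministic, with $|w_t|=R_t+r|u_t|$ and
$|u_{t+1}|=|w_t|+q$. Dividing by $\sqrt\eta$ gives equality in~\eqref{eq:W}
and~\eqref{eq:U}.
\end{proof}

\end{document}
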